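\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Ar}{\mathcal A}
\newcommand{\JJ}{\mathbf J}

\title{A quantum projection filter of polylogarithmic dimension\\ for feedback control of angular momentum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $N$-level angular momentum system, one component of which is continuously measured with efficiency $\eta$. The Hamiltonian is linear in the angular momentum and is chosen by an arbitrary feedback, and the measurement is the only source of decoherence. We construct a projection filter with $O(\eta^{-1}\log^2(NT/\delta))$ real variables which, with probability at least $1-\delta$, stays within $\delta$ in trace norm of the exact $(N^2-1)$-dimensional filter up to time $T$. The implied constant is absolute. For Dicke and coherent initial states, the projection filter starts at time zero. For other initial states, it starts at time one from the exact filter, which is given by an explicit formula if the control is off until then. The result rests on a confinement theorem: from the starting time on, the conditional state is concentrated in a moving subspace of dimension $O(\eta^{-1/2}\log(NT/\delta))$, determined by eight statistics of the record. As an application, sampled-data optimal control problems with finitely many control values and costs linear in the state are solved almost optimally by feedback from the projection filter.
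\end{abstract}

\section{Introduction}
Measurement-based feedback is one of the main tools for preparing and protecting states of open quantum systems. The information available to the controller is summarized by the conditional state, which solves a stochastic master equation known as the quantum filter \cite{belavkin,bouten,barchielli}. For an $N$-level system this equation has $N^2-1$ real components, to be propagated while the experiment runs. Scalable estimation is still listed among the open problems of the field \cite{review}.

The standard model in this area is an angular momentum undergoing a non-demolition measurement of $J_z$ and rotated by a control field \cite{mirrahimi,robust}. It describes the collective spin of an ensemble of atoms, so that $N$ can be very large. Depending on the control, the conditional state may resemble a coherent state, a squeezed state, an eigenstate of $J_z$ (Dicke state), or a superposition of two distant wave packets. A Gaussian approximation does not cover all these regimes.

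The projection filter method, due to Brigo, Hanzon and LeGland \cite{brigo} in the classical case, replaces the filter by an evolution on a smaller family of states. Van Handel and Mabuchi \cite{vhm} brought it to quantum optics, and pointed out that reduction with guaranteed error bounds was an open problem. Exponential families with commuting generators were studied in \cite{gao,ramadan}. The error analyses there concern the instantaneous residuals of the projection, or Hamiltonians commuting with the measurement. A projection onto spin coherent states was tested numerically in \cite{cook}, and exact reductions are known in special cases \cite{sarlette,ramadan}. Amini, Mason and Ramadan \cite{amr} used a projection filter with $N-1$ variables in the stabilization problem for angular momentum systems. Population filters of the same dimension appear in \cite{cardona,liangamini,liangdong}, and a scheme without state estimation in \cite{cooling}. These controllers aim at reaching an eigenstate, and are not required to approximate the conditional state while the control acts.

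In this paper, we show that for this model a much smaller filter approximates the whole conditional state in closed loop. Let the Hamiltonian be linear in the angular momentum, with no bound on its amplitude, and let the measurement be the only source of decoherence. Fix a horizon $T$ and an accuracy $\delta$. Set $t_*=0$ for Dicke and coherent initial states, and $t_*=1$ for arbitrary ones. We obtain the following results, with $d=O(\eta^{-1/2}\log(NT/\delta))$.
\begin{itemize}
\item With probability at least $1-\delta$, the conditional state has weight at least $1-\delta$ in a moving subspace of dimension $d$ throughout $[t_*,T]$ (Theorem~\ref{thm:conf}). For $\eta\le1/2$, $T=1$, $\delta=N^{-1/5}$ and large $N$, this dimension is optimal up to a constant factor (Proposition~\ref{prop:lower}).
\item The filter projected onto this subspace has at most $d^2+18$ real variables. Started at time $t_*$ from the projection of the exact state, it remains $\delta$-close to the exact filter on $[t_*,T]$ with probability at least $1-\delta$ (Theorem~\ref{thm:error}). This holds in particular when the feedback is computed from the projection filter.
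\end{itemize}
To our knowledge, no filter of dimension $o(N)$ with a closed-loop error bound was known for this model.

The use of a moving basis for quantum trajectories goes back to \cite{schack} and was developed in \cite{tezak}. Our contribution is a choice of basis for which localization can be proved under every feedback. The mechanism is the following. Suppose that the state occupies a sublevel set of a quadratic function on the sphere. The measurement shrinks this set at a rate proportional to the squared range of the measured component over it. The back-action spreads it at a rate bounded by the same quantity divided by the squared area. The balance between the two is therefore independent of the shape of the set and of the measured direction, which is all that the control can influence.

The rest of the paper is organized in the following way. Section~\ref{sec:model} introduces the model, and Section~\ref{sec:filter} defines the projection filter. Section~\ref{sec:conf} proves the confinement theorem. Section~\ref{sec:feedback} gives the error bound and its application to feedback design, and Section~\ref{sec:concl} concludes. The geometric estimates are proved in Appendix~\ref{app:geo}, and two martingale inequalities are recalled in Appendix~\ref{app:stoch}.

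\medskip
\noindent\textbf{Notation.} The operator norm and the trace norm are $\|\cdot\|$ and $\|\cdot\|_1$, the adjoint of $A$ is $A^\dagger$, and $[A,B]=AB-BA$. The letters $c,C,C_1,C_2$ denote positive absolute constants, and $c,C$ may change from line to line. None of them depends on the constant $\Lambda$ of Section~\ref{sec:filter}.

\section{Problem description}\label{sec:model}
Let $N=2J+1\ge2$, and let $\JJ=(J_x,J_y,J_z)$ be the spin-$J$ matrices. They satisfy $[J_x,J_y]=iJ_z$ and its cyclic permutations, and
\[
J_x^2+J_y^2+J_z^2=r^2I,\qquad r:=\sqrt{J(J+1)}<N/2 .
\]
For a Hermitian matrix $L$ and an efficiency $\eta\in(0,1]$, set
\[
\mathcal F_L(\rho)=-\tfrac12[L,[L,\rho]],\qquad
\mathcal G_L(\rho)=\sqrt\eta\,\big(L\rho+\rho L-2\Tr(L\rho)\rho\big).
\]
In the laboratory frame, the conditional state obeys
\begin{equation}\label{eq:lab}
d\varrho_t=-i[h_t\cdot\JJ,\varrho_t]\,dt+\mathcal F_{J_z}(\varrho_t)\,dt+\mathcal G_{J_z}(\varrho_t)\,dW_t ,
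\end{equation}
where the field $h_t\in\mathbb R^3$ is progressively measurable and locally integrable. The model of \cite{amr} is the case $h_t=(0,u_t,\omega)$, with $u_t$ the control input.

Let $\dot U_t=-i(h_t\cdot\JJ)U_t$ and $U_0=I$. The unitary $U_t$ represents an element of $SU(2)$, so it is described by three real numbers. Moreover $U_t^\dagger J_zU_t=n_t\cdot\JJ=:L_t$ for a unit vector $n_t$. The state $\rho_t=U_t^\dagger\varrho_tU_t$ and the record $Y$ then satisfy
\begin{equation}\label{eq:sme}
d\rho_t=\mathcal F_{L_t}(\rho_t)\,dt+\mathcal G_{L_t}(\rho_t)\,dW_t,\qquad
dY_t=2\sqrt\eta\,\Tr(L_t\rho_t)\,dt+dW_t .
\end{equation}
Thus the feedback acts only through the measured axis. We work with \eqref{eq:sme} on $[0,T]$, where $T\ge1$ is an integer, under the following assumption.

\medskip
\textbf{A1}: The process $Y$ is a Wiener process on a filtered space $(\Omega,(\mathscr F_t),\PP')$ satisfying the usual conditions, and $n_t$ is a progressively measurable unit vector.
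\medskip

This allows randomized, delayed and discontinuous feedback, as well as instantaneous rotations. The physical probability is obtained from the Zakai equation
\begin{equation}\label{eq:zakai}
d\check\rho_t=\mathcal F_{L_t}(\check\rho_t)\,dt+\sqrt\eta\,(L_t\check\rho_t+\check\rho_tL_t)\,dY_t,\qquad\check\rho_0=\rho_0 .
\end{equation}
Its solution map is linear and positive, and $\Tr\check\rho_t$ is a positive $\PP'$-martingale. Under $\PP:=\Tr(\check\rho_T)\,\PP'$, the state $\rho_t=\check\rho_t/\Tr\check\rho_t$ solves \eqref{eq:sme} and $W$ is a Wiener process, by Girsanov's theorem; see e.g.\ \cite{barchielli}. The two expectations are written $\E'$ and $\E$.

If $u\equiv0$, then $L_t=J_z$, and in the eigenbasis of $J_z$,
\begin{equation}\label{eq:explicit}
(\check\rho_t)_{mm'}=(\rho_0)_{mm'}\exp\Big(\sqrt\eta\,(m+m')Y_t-\eta t\,(m^2+m'^2)-\tfrac{1-\eta}2\,t\,(m-m')^2\Big).
\end{equation}
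In this case the filter is a function of $t$ and of the single statistic $Y_t$. Our aim is to approximate it with few statistics when the axis moves.

\section{Quantum projection filter}\label{sec:filter}
Let $\Sp=\{x\in\mathbb R^3:|x|=r\}$, and let $\mu$ be the uniform measure on $\Sp$ of total mass $2r$. Denote by $\mathcal Q$ the nine-dimensional space of restrictions to $\Sp$ of real polynomials of degree at most two. Writing $\JJ=(J_1,J_2,J_3)$, define a linear map on $\mathcal Q$ by
\[
\Op(1)=I,\qquad\Op(x_i)=J_i,\qquad\Op(x_ix_j)=\tfrac12(J_iJ_j+J_jJ_i).
\]
It is well defined because $|x|^2-r^2$ is sent to zero. For $f$ affine and $q\in\mathcal Q$, the commutation relations and the Leibniz rule give
\begin{equation}\label{eq:comm}
[\Op(f),\Op(q)]=i\Op(\{f,q\}),\qquad\{f,q\}:=x\cdot(\nabla f\times\nabla q)\in\mathcal Q .
\end{equation}
To a positive function $a\in\mathcal Q$ we associate a norm and an effective area,
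\[
|q|_a:=\max_\Sp\frac{|q|}{a},\qquad\Ar(a):=\int_\Sp a^{-2}\,d\mu .
\]
For $k\in\mathcal Q$ we write $k^\circ=k-\min_\Sp k$.

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $\Lambda$. The parameters of the filter are
\begin{equation}\label{eq:param}
p=2\Big\lceil\Lambda\log\frac{NT}\delta\Big\rceil,\qquad
\alpha=\frac1{\Lambda p},\qquad
D=\frac{\Lambda p}{\sqrt\eta},\qquad
d=\lceil\Lambda D\rceil .
\end{equation}
If $d\ge N$, we keep the exact filter and there is nothing to prove. We therefore assume $d<N$, which implies $D<2r$. We use the grid $t_j=j/N^2$, for $0\le j\le M:=N^2T$. The construction has three parts.

\paragraph{The statistics.} A function $k_t\in\mathcal Q$, of which only $k_t^\circ$ matters, evolves between grid times by
\begin{equation}\label{eq:frame}
dk_t(x)=\alpha\big(2\eta\,(n_t\cdot x)^2\,dt-2\sqrt\eta\,(n_t\cdot x)\,dY_t\big).
\end{equation}
At each grid time, including $t_0=0$, it is rescaled:
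\begin{equation}\label{eq:reset}
k_{t_j}=\beta_j\,k_{t_j-},\qquad
\beta_j=\max\big\{\beta\in(0,1]:\ \Ar(1+\beta k^\circ_{t_j-})\ge D\big\}.
\end{equation}
The area in \eqref{eq:reset} is continuous and nonincreasing in $\beta$, and tends to $2r>D$ as $\beta\to0$. Hence $\beta_j$ exists, and the area equals $D$ whenever $\beta_j<1$.

Equation \eqref{eq:frame} is Bayes' rule for a motionless classical spin, within the Fisher--Bingham exponential family $e^{-k/\alpha}$ \cite{kent}. The rescaling discards information when the area approaches the limit set by the uncertainty principle. It is a variable forgetting factor, a device familiar from adaptive control \cite{fortescue}. For $u\equiv0$, $k_0=0$ and no rescaling, $e^{-\Op(k_t)/\alpha}$ is proportional to the projection filter of \cite{amr} with reference state $I/N$.

We consider two initializations.

\medskip
\textbf{A2}: The state $\rho_0$ is arbitrary, $k_{0-}=0$, and $t_*=1$.

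\medskip
\textbf{A2}$'$: The state $\rho_0$ is the eigenstate of $\bar n\cdot\JJ$ with eigenvalue $m$, for some unit vector $\bar n$. Moreover $k_{0-}(x)=(\bar n\cdot x-m)^2$ and $t_*=0$.
\medskip

The second case covers Dicke states along any axis, and coherent states for $m=J$. In that case $\Ar(1+k_{0-})\le\int_{\mathbb R}(1+s^2)^{-2}ds<D$, so that $\Ar(1+k_0)=D$.

\paragraph{The subspace.} Fix a maximal subset $\mathcal D$ of $\{k\in\mathcal Q:\min k=0\}$ whose elements are at uniform distance more than $1/2$ from each other. For each $k\in\mathcal D$, fix $d$ orthonormal eigenvectors of $\Op(k)$ with the smallest eigenvalues. Let $\bar k_j$ be the element of $\mathcal D$ nearest to $k_{t_j}^\circ$, with ties broken in a fixed order. By maximality,
\begin{equation}\label{eq:round}
|\bar k_j-k^\circ_{t_j}|\le\tfrac12\quad\text{on }\Sp .
\end{equation}
For $t\in[t_j,t_{j+1})$, let $\Pi_t$ be the orthogonal projection onto the span of the $d$ vectors attached to $\bar k_j$, and let $\Pi_t^\perp=I-\Pi_t$.

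\paragraph{The projected dynamics.} Set $\tilde L_t=\Pi_tL_t\Pi_t$. The projection filter is the density matrix $\sigma_t$, $t\ge t_*$, which solves
\begin{equation}\label{eq:proj}
d\sigma_t=\mathcal F_{\tilde L_t}(\sigma_t)\,dt+\mathcal G_{\tilde L_t}(\sigma_t)\big(dY_t-2\sqrt\eta\,\Tr(\tilde L_t\sigma_t)\,dt\big)
\end{equation}
between grid times, with
\[
\sigma_{t_*}\propto\Pi_{t_*}\rho_{t_*}\Pi_{t_*},\qquad
\sigma_{t_j}\propto\Pi_{t_j}\sigma_{t_j-}\Pi_{t_j}\quad\text{for }t_j>t_* .
\]
If one of these compressions vanishes, we restart from $\Pi_t/d$. The projection is thus of Galerkin type, rather than orthogonal for the quantum Fisher metric as in \cite{gao,amr}.

The filter stores $d^2-1$ real numbers for $\sigma_t$, eight each for $k_t^\circ$ and $\bar k_j$, and three for $U_t$. This makes $d^2+18$ in total. The coefficients of \eqref{eq:proj} and the changes of basis are built from $d\times d$ matrices which depend only on elements of $\mathcal D$, and can be tabulated in advance. Under \textbf{A2}, if $u=0$ on $[0,1]$, then $\rho_1$ is given by \eqref{eq:explicit} and the full equation is never integrated.

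\section{Confinement of the quantum filter}\label{sec:conf}
In this section, we show that the exact filter stays in the range of $\Pi_t$. Define the set of weights
\[
\mathcal W=\{a\in\mathcal Q:\ \tfrac12\le\min\nolimits_\Sp a\le9\}.
\]
The following lemma is proved in Appendix~\ref{app:geo}. Its constants depend neither on $J$ nor on the shape of the weight.

\begin{lemma}\label{lem:geo}
Let $a\in\mathcal W$, $A=\Op(a)$ and $q\in\mathcal Q$, and let $f$ be affine.
\begin{itemize}
\item[(i)] If $q\ge0$ on $\Sp$, then $\Op(q)\ge0$. In particular $A\ge(\min a)I$.
\item[(ii)] $\int q^2a^{-3}\,d\mu\ge c\,|q|_a^2\,\Ar(a)$.
\item[(iii)] $|\{f,q\}|_a\le C|f|_a|q|_a/\Ar(a)$, and $|f|_a\ge c\,\Ar(a)\,|\nabla f|$.
\end{itemize}
If moreover $\Ar(a)\ge Cp$ for an integer $p\ge4$, then
\begin{itemize}
\item[(iv)] $\|A^s\Op(q)A^{-s-1}\|\le C|q|_a$ for all $s\in\frac12\mathbb Z$ with $|s|\le p$;
\item[(v)] $\Tr(A^{-3})\le C\Ar(a)$.
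\end{itemize}
\end{lemma}

For the analysis, we fix the additive constant in $k_t$ with the help of the exact filter. Let
\[
f_t(x)=n_t\cdot x-\Tr(L_t\rho_t),
\]
and define $a_t\in\mathcal Q$ by $a_0=1+k_0$ and
\begin{equation}\label{eq:a}
da_t=\alpha\big(2\eta f_t^2\,dt-2\sqrt\eta\,f_t\,dW_t\big),\qquad
a_{t_j}=1+\beta_j(a_{t_j-}-1).
\end{equation}
By \eqref{eq:sme}, \eqref{eq:frame} and \eqref{eq:reset}, the function $a_t-k_t$ is constant on $\Sp$. We set $A_t=\Op(a_t)$ and take $\Tr(\rho_tA_t^p)$ as a candidate Lyapunov function. It equals one at time zero under both \textbf{A2} and \textbf{A2}$'$.

\begin{lemma}\label{lem:drift}
Between grid times, whenever $a_t\in\mathcal W$ and $\Ar(a_t)\ge D/100$, the drift of $\Tr(\rho_tA_t^p)$ is at most
\[
C_1\,p^2\,\frac{|f_t|_{a_t}^2}{\Ar(a_t)^2}\,\Tr(\rho_tA_t^p).
\]
\end{lemma}

\begin{proof}
We drop the index $t$ and set $F=\Op(f)$. Then
\[
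dA=\alpha(2\eta F^2dt-2\sqrt\eta\,F\,dW),\qquad
d\rho=-\tfrac12[F,[F,\rho]]\,dt+\sqrt\eta\,(F\rho+\rho F)\,dW.
\]
By It\^o's formula, the drift is $\Tr(\rho(R_1+R_2+R_3))$, where
\begin{gather*}
R_1=-\tfrac12[F,[F,A^p]],\qquad
R_2=2\eta\alpha\sum_{i+j=p-1}\big(A^iF^2A^j-FA^iFA^j-A^iFA^jF\big),\\
R_3=4\eta\alpha^2\sum_{i+j+l=p-2}A^iFA^jFA^l .
\end{gather*}
Since $\Lambda$ is large, all parts of Lemma~\ref{lem:geo} apply. By \eqref{eq:comm}, (iii) and (iv), for a suitable $g=C|f|_a/\Ar(a)$ we have
\begin{equation}\label{eq:g}
\|A^s[F,A]A^{-s-1}\|\le g,\qquad\|A^s[F,[F,A]]A^{-s-1}\|\le g^2
\end{equation}
for all $s\in\frac12\mathbb Z$ with $|s|\le p$. Expanding $R_1$ by the Leibniz rule produces $p^2$ terms, and \eqref{eq:g} gives $\|A^{-p/2}R_1A^{-p/2}\|\le p^2g^2/2$.

Next fix a vector $\psi$. For $n\in\{p-2,p-1\}$, set $X_n=\|A^{n/2}F\psi\|$ and $Z_n=pg\,\|A^{n/2}\psi\|$. For $0\le l\le n$, write $FA^l=A^l(F+G_l)$ with $G_l=A^{-l}[F,A^l]$. The Leibniz rule and \eqref{eq:g} give $\|A^{n/2}G_l\psi\|\le Z_n$. If $i+j+l=n$, then
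\[
\langle\psi,A^iFA^jFA^l\psi\rangle=\big\langle A^{n/2}(F+G_i)\psi,\,A^{n/2}(F+G_l)\psi\big\rangle .
\]
This differs from $X_n^2$ by at most $2X_nZ_n+Z_n^2\le\frac18X_n^2+9Z_n^2$. Every term of $R_2$ and $R_3$ has this form. Also $X_{p-2}^2\le2X_{p-1}^2$ and $Z_{p-2}^2\le2Z_{p-1}^2$, because $A\ge\frac12I$. As $\alpha p\le\frac14$, we obtain
\begin{align*}
\langle\psi,R_2\psi\rangle&\le2\eta\alpha p\,\big(-\tfrac58X_{p-1}^2+27Z_{p-1}^2\big),\\
\langle\psi,R_3\psi\rangle&\le2\eta\alpha p\,\big(\tfrac9{16}X_{p-1}^2+\tfrac92Z_{p-1}^2\big).
\end{align*}
The sum is at most $16Z_{p-1}^2\le32p^2g^2\langle\psi,A^p\psi\rangle$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:conf}
Assume \textbf{A1}, and either \textbf{A2} or \textbf{A2}$'$. With $\PP$-probability at least $1-\delta$,
\[
\Tr(\Pi_t^\perp\rho_t)\le\delta\qquad\text{for all }t\in[t_*,T].
\]
More precisely, outside an event of probability at most $CM^3e^{-p}$,
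\begin{equation}\label{eq:leak}
\Tr(\Pi_t^\perp\rho_t)+\Tr(\Pi_t^\perp L_t\rho_tL_t)\le2N^2e^{-p}\qquad\text{for all }t\in[t_*,T].
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:param}, the first assertion follows from the second. Let $\tau$ be the first time $t\in[0,T]$ at which one of the following holds, where $t_j$ is the last grid time not exceeding $t$:
\[
\text{(a) }\max_\Sp|a_t-a_{t_j}|\ge\tfrac14,\qquad
\text{(b) }\min_\Sp a_t\le\tfrac12,\qquad
\text{(c) }\Tr(\rho_tA_t^p)\ge9^p .
\]
We put $\tau=\infty$ if there is no such time. For $t<\tau$, Lemma~\ref{lem:geo}(i) shows that $a_t\in\mathcal W$. Since $a_{t_j}=k_{t_j}^\circ+\min a_{t_j}$, we also have
\begin{equation}\label{eq:compare}
\tfrac14(1+k^\circ_{t_j})\le a_t\le10\,(1+k^\circ_{t_j}),\qquad\Ar(a_t)\ge D/100\qquad(t<\tau).
\end{equation}
Steps 1 to 4 show that $\PP(\tau\le T)\le CM^3e^{-p}$.

\emph{Step 1: condition (a).} We have $|f_t|\le N$ on $\Sp$, so the drift in \eqref{eq:a} contributes at most $2\alpha$ over one grid interval. The quantity $\max_\Sp|\int_{t_j}^tf_s\,dW_s|$ is bounded by the sum of the absolute values of four martingales, each with quadratic variation at most $r^2/N^2\le1/4$. By \eqref{eq:expineq}, outside an event of probability $CMe^{-p}$, these martingales stay below $p$ in absolute value on all grid intervals. Then $|a_t-a_{t_j}|\le2\alpha+8\alpha p<1/4$ throughout, and (a) never occurs. Rescaling does not increase $|a-1|$, and $|a_0-1|\le N^2$, so that also $|a_t|\le3M$ on $[0,T]$.

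\emph{Step 2: condition (b).} Fix $x\in\Sp$ and let $E_t=\exp((1-a_t(x))/\alpha)$, so that $E_0\le1$. Between grid times $E$ is an exponential martingale. At a grid time it is replaced by $E^{\beta_j}\le E+1$. By \eqref{eq:maxineq}, the probability that $a_t(x)\le3/4$ for some $t\le T$ is at most $(M+1)e^{-\Lambda p/4}$.

Along great circles, $a_t$ is a trigonometric polynomial of degree two. On the event of Step 1, Bernstein's inequality therefore makes it $6M$-Lipschitz in the angle. Take a net of $CM^2$ points with angular mesh $1/(24M)$. If (b) occurs, then $a_t\le3/4$ at a point of the net. This has probability at most $CM^3e^{-p}$.

\emph{Step 3: the measurement forces rescaling.} Write $\Ar_t=\Ar(a_t)$ and $\iota_t=\eta\alpha|f_t|_{a_t}^2$. Between grid times and before $\tau$,
\[
d(a^{-2})=\big(-4\eta\alpha f^2a^{-3}+12\eta\alpha^2f^2a^{-4}\big)\,dt+4\sqrt\eta\,\alpha fa^{-3}\,dW .
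\]
The drift is at most $-2\eta\alpha f^2a^{-3}$. Integrating over $\Sp$ and using Lemma~\ref{lem:geo}(ii), we find
\begin{equation}\label{eq:area}
d\Ar_t=\Ar_t\,(-\kappa_t\,dt+dX_t),\qquad\kappa_t\ge c\,\iota_t,\qquad d\langle X\rangle_t\le16\alpha\,\iota_t\,dt,
\end{equation}
where $X$ is a continuous martingale, stopped at $\tau$.

Let $y_t=D/\Ar_t$, so that $y_t\le100$ before $\tau$. It\^o's formula gives $dy_t\ge c\,\iota_ty_t^2\,dt-y_t\,dX_t$. At a grid time $a_{t_j}\ge\beta_ja_{t_j-}$, hence $y_{t_j}\ge\beta_j^2y_{t_j-}$, and $y$ decreases by at most $200\log(1/\beta_j)$. For a grid time $s$ and $s\le t<\tau$, put
\[
I(s,t)=\int_s^t\iota_vy_v^2\,dv,\qquad\Gamma(s,t)=\sum_{s<t_j\le t}\log(1/\beta_j).
\]
We have shown that
\[
c\,I(s,t)\le100+200\,\Gamma(s,t)+\int_s^ty\,dX .
\]
By \eqref{eq:expineq}, outside an event of probability $(M+1)e^{-p}$, the last integral is at most $1+8I(s,t)/\Lambda$ for all such $s$ and $t$. For $\Lambda$ large this yields
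\begin{equation}\label{eq:budget}
I(s,t)\le C\,\big(1+\Gamma(s,t)\big).
\end{equation}

\emph{Step 4: condition (c).} By \eqref{eq:param}, the growth rate in Lemma~\ref{lem:drift} equals $pC_1\iota_ty_t^2/\Lambda$. Define $\zeta$ up to time $\tau$ by $\zeta_0=0$ and
\[
d\zeta_t=\frac{C_1}\Lambda\,\iota_ty_t^2\,dt,\qquad
\zeta_{t_j}=\max\big\{0,\ \zeta_{t_j-}-\tfrac12\log(1/\beta_j)\big\}.
\]
Then $\zeta_t$ is the maximum of $C_1I(s,t)/\Lambda-\frac12\Gamma(s,t)$ over grid times $s\le t$. On the event \eqref{eq:budget}, and for $\Lambda$ large, we get $\zeta_t\le1/2$ for $t<\tau$. The same holds at $\tau$, since $\zeta$ has no upward jumps.

By Lemma~\ref{lem:drift}, the process $V_t=e^{-p\zeta_t}\Tr(\rho_tA_t^p)$, stopped at $\tau$, is a supermartingale between grid times. For $z\ge0$ and $\beta\in(0,1]$,
\[
1+\beta(z-1)\le\max\{\sqrt\beta\,z,\ 2\},
\]
as one sees by comparing $z$ with $1+\beta^{-1/2}$. Thus $A_{t_j}^p\le\beta_j^{p/2}A_{t_j-}^p+2^pI$, and $V_{t_j}\le V_{t_j-}+2^p$. By \eqref{eq:maxineq}, $V$ stays below $(2e)^p$ except with probability $(M+1)e^{-p}$. Since $2e^{3/2}<9$, condition (c) cannot then hold at $\tau$. This completes the bound on $\PP(\tau\le T)$.

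\emph{Step 5: the area is at most $4eD$.} Lemma~\ref{lem:geo}(iii) and \eqref{eq:compare} give $\iota_t\ge c\eta\alpha D^2=c\Lambda p$ before $\tau$. By \eqref{eq:area}, the drift of $Z_t=(\Ar_t/D)^p$ is at most
\[
(-cp+8p^2\alpha)\,\iota_tZ_t\le-p^2Z_t
\]
for $\Lambda$ large. At a grid time $t_j<\tau$, either $\beta_j=1$ and $Z$ does not jump, or $\Ar(1+k_{t_j}^\circ)=D$. In the second case $Z_{t_j}\le4^p$, because $a_{t_j}\ge\frac12(1+k^\circ_{t_j})$. Consequently
\[
\E\big(Z_{t_j}\mathbf 1_{\{\tau>t_j\}}\big)\le e^{-p^2t_j}Z_0+M4^p .
\]
We have $Z_0\le N^p\le e^{p^2}$ under \textbf{A2}, and $Z_0=1$ under \textbf{A2}$'$. So the first term is at most one for $t_j\ge t_*$. By Markov's inequality and Steps 1 to 4, outside an event of probability $CM^3e^{-p}$,
\begin{equation}\label{eq:good}
\tau=\infty\qquad\text{and}\qquad\Ar_{t_j}\le4eD\quad\text{for all }t_j\in[t_*,T].
\end{equation}

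\emph{Step 6: conclusion.} Assume \eqref{eq:good}, and let $t\in[t_j,t_{j+1})\cap[t_*,T]$. Set $\bar a=1+\bar k_j\in\mathcal W$ and $\bar A=\Op(\bar a)$. By \eqref{eq:round}, \eqref{eq:compare} and \eqref{eq:good},
\[
|\bar a|_{a_t}\le6,\qquad\tfrac49D\le\Ar(\bar a)\le CD .
\]
Let $\lambda$ be the $(d+1)$-th smallest eigenvalue of $\bar A$. Lemma~\ref{lem:geo}(v) gives $d\lambda^{-3}\le CD$, that is, $\lambda\ge c\Lambda^{1/3}$.

Let $B$ be either $I$ or $L_t$. In both cases $B=\Op(q)$ with $|q|_{a_t}\le N$. With $n=p/2-1$, we have the telescoping product
\[
\bar A^{n}BA_t^{-p/2}=(\bar AA_t^{-1})(A_t\bar AA_t^{-2})\cdots(A_t^{n-1}\bar AA_t^{-n})(A_t^nBA_t^{-n-1}).
\]
By Lemma~\ref{lem:geo}(iv), its norm is at most $C_2^pN$. Therefore
\[
\Tr(\Pi_t^\perp B\rho_tB)\le\|\Pi_t^\perp BA_t^{-p/2}\|^2\,\Tr(\rho_tA_t^p)\le N^2\lambda^{-(p-2)}(9C_2^2)^p\le N^2e^{-p}
\]
for $\Lambda$ large. This proves \eqref{eq:leak}.
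\end{proof}

The bound $|a_t|\le3M$ of Step 1 also shows that, with high probability, $\bar k_j$ stays in a fixed subset of $\mathcal D$ of cardinality polynomial in $N$ and $T$.

The next result shows that, in general, no other choice of subspace can do essentially better.

\begin{proposition}\label{prop:lower}
Fix $\eta\in(0,1)$, and let $\theta=(1-\sqrt\eta)/(1+\sqrt\eta)$ and $\delta=N^{-1/5}$. Let $u\equiv0$, let $\rho_0$ be the coherent state along the $x$-axis, and let $s=J^{-1/2}$. For $N$ large, with probability at least $3/4$, every orthogonal projection $\Pi$ with $\Tr(\Pi\rho_s)\ge1-\delta$ satisfies
\[
\operatorname{rank}\Pi\ge\frac{\log((1-\theta)/(2\delta))}{\log(1/\theta)} .
\]
For $\eta\le1/2$ and $N$ large, the right-hand side is at least $c\,\eta^{-1/2}\log(N/\delta)$.
\end{proposition}

\begin{proof}
Here the implied constants may depend on $\eta$. In the eigenbasis of $J_z$, the initial amplitudes are $w_m=2^{-J}\binom{2J}{J+m}^{1/2}$. Let $\bar m=Y_s/(2\sqrt\eta\,s)$ and $z_m=\sqrt s\,(m-\bar m)$. By \eqref{eq:explicit},
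\[
(\rho_s)_{mm'}\propto w_mw_{m'}K(z_m,z_{m'}),\qquad
K(z,z')=e^{-\eta(z^2+z'^2)-\frac{1-\eta}2(z-z')^2}.
\]
Under $\PP$, the variable $\bar m$ has mean zero and variance $J/2+1/(4\eta s)\le J$. Hence $|\bar m|\le2\sqrt J$ with probability at least $3/4$, which we now assume.

On the range $|z_m|\le\log J$ we have $w_{m+1}/w_m=1+O(J^{-1/2})$. So $w_m$ is constant there up to a factor $1+O(J^{-1/4}\log J)$, and it is comparable to $\max_mw_m$. The contribution from outside this range is smaller than any power of $1/J$. Identify the basis vectors with normalized indicator functions of the intervals $[z_m,z_{m+1})$, which have length $J^{-1/4}$. Then $\rho_s$ is within $O(J^{-1/4}\log J)=o(\delta)$, in Hilbert--Schmidt norm, of the trace-one operator on $L^2(\mathbb R)$ with kernel proportional to $K$.

By Mehler's formula, this operator has eigenvalues $(1-\theta)\theta^j$, $j\ge0$. By Weyl's inequality, the $(j+1)$-th largest eigenvalue of $\rho_s$ is at least $(1-\theta)\theta^j-\delta$. For $j=\operatorname{rank}\Pi$, this eigenvalue is at most $1-\Tr(\Pi\rho_s)\le\delta$, which gives the bound. Finally, $\log(1/\theta)\le3\sqrt\eta$ for $\eta\le1/2$.
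\end{proof}

\section{Error bound and feedback design}\label{sec:feedback}
We now turn the confinement into a bound on the distance between the two filters. The main point is that the truncation errors add up without being amplified, so that no stability property of the filter is needed.

\begin{theorem}\label{thm:error}
Assume \textbf{A1}, and either \textbf{A2} or \textbf{A2}$'$. The projection filter of Section~\ref{sec:filter} has at most $C\Lambda^6\eta^{-1}\log^2(NT/\delta)$ real variables, where $C$ and $\Lambda$ are absolute constants, and
\[
\PP\Big(\sup_{t_*\le t\le T}\|\rho_t-\sigma_t\|_1>\delta\Big)\le\delta .
\]
\end{theorem}

\begin{proof}
The number of variables follows from \eqref{eq:param}. Enlarge the probability space by a $\PP'$-Wiener process $Y'$ independent of $\mathscr F_T$, and let $B=\sqrt\eta\,Y+\sqrt{1-\eta}\,Y'$. Let $\psi_0\in\mathbb C^N\otimes\mathbb C^N$ be a purification of $\rho_0$. With all operators acting on the first factor, define
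\[
d\psi_t=-\tfrac12L_t^2\psi_t\,dt+L_t\psi_t\,dB_t,\qquad
d\phi_t=-\tfrac12\tilde L_t^2\phi_t\,dt+\tilde L_t\phi_t\,dB_t,
\]
where $\phi_{t_*}=\Pi_{t_*}\psi_{t_*}$, and $\phi_{t_j}=\Pi_{t_j}\phi_{t_j-}$ at later grid times. Thus $\phi_t=\Pi_t\phi_t$.

Average $\psi_t\psi_t^\dagger$ over $Y'$ and trace out the second factor. By It\^o's formula the result solves \eqref{eq:zakai}, so it equals $\check\rho_t$. The same operation on $\phi_t\phi_t^\dagger$ gives a solution $\check\sigma_t$ of the Zakai form of \eqref{eq:proj}, with $\check\sigma_t=\Tr(\check\sigma_t)\,\sigma_t$.

Between grid times, $\|\psi_t\|^2$ and $\|\phi_t\|^2$ are $\PP'$-martingales. Hence $\E'\|\phi_t\|^2\le\E'\|\psi_t\|^2=1$, and the drift of $\|\psi_t-\phi_t\|^2$ is the real part of
\[
\langle L\psi,(L-\tilde L)\phi\rangle-\langle(L-\tilde L)\psi,\tilde L\phi\rangle
=\langle\Pi^\perp L\psi,L\phi\rangle-\langle L\Pi^\perp\psi,\tilde L\phi\rangle .
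\]
Its modulus is at most $N^2(\|\Pi^\perp L\psi\|+\|\Pi^\perp\psi\|)\|\phi\|$. At a grid time, $\psi-\Pi\phi=\Pi(\psi-\phi)+\Pi^\perp\psi$, so $\|\psi-\phi\|^2$ increases by at most $\|\Pi^\perp\psi\|^2$.

The quantity $\E'(\|\Pi_t^\perp\psi_t\|^2+\|\Pi_t^\perp L_t\psi_t\|^2)$ is the $\PP$-expectation of the left-hand side of \eqref{eq:leak}. By Theorem~\ref{thm:conf}, it is at most $\varepsilon:=CN^2M^3e^{-p}$ on $[t_*,T]$. For every $(\mathscr F_t)$-stopping time $\vartheta$ with values in $[t_*,T]$, optional stopping and the Cauchy--Schwarz inequality give
\[
\E'\|\psi_\vartheta-\phi_\vartheta\|^2\le(M+1)\varepsilon+2M\sqrt\varepsilon .
\]
Since $\Tr(\check\rho)\,\|\rho-\sigma\|_1\le2\|\check\rho-\check\sigma\|_1$, we conclude that
\[
\E\|\rho_\vartheta-\sigma_\vartheta\|_1\le2\,\E'\|\psi_\vartheta\psi_\vartheta^\dagger-\phi_\vartheta\phi_\vartheta^\dagger\|_1
\le4\big(\E'\|\psi_\vartheta-\phi_\vartheta\|^2\big)^{1/2}\le\delta^2,
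\]
where the last inequality uses \eqref{eq:param} with $\Lambda$ large. Take for $\vartheta$ the first time at which the error exceeds $\delta$, or $T$ if there is none. Right-continuity and Markov's inequality complete the proof.
\end{proof}

The same bound holds in the laboratory frame, for $\varrho_t$ and $U_t\sigma_tU_t^\dagger$. It applies in particular to $u_t=u(U_t\sigma_tU_t^\dagger)$ for any Lipschitz function $u$. Indeed, on each grid interval the closed-loop equations for $(U,\sigma)$ then have Lipschitz coefficients on a compact invariant set. They admit a strong solution driven by $Y$, and \textbf{A1} holds.

When the initial state is unknown, the usual practice \cite{robust,amr} is to run the full filter from a guess. Let $\hat\rho_t$ be the normalized solution of \eqref{eq:zakai} started at $I/N$. The projection filter can replace this estimate.

\begin{corollary}\label{cor:unknown}
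Assume \textbf{A1}. Construct $\sigma_t$ as in \textbf{A2}, with $\hat\rho_1$ in place of $\rho_1$ and $\delta/N$ in place of $\delta$. Then, for every true initial state $\rho_0$,
\[
\PP\Big(\sup_{1\le t\le T}\|\hat\rho_t-\sigma_t\|_1>\delta\Big)\le\delta,
\]
and the number of variables is still $O(\eta^{-1}\log^2(NT/\delta))$.
\end{corollary}

\begin{proof}
Let $\hat\PP$ be the physical probability for the initial state $I/N$. Since $\rho_0\le I$ and the solution map of \eqref{eq:zakai} is positive, $\PP\le N\hat\PP$. Apply Theorem~\ref{thm:error} under $\hat\PP$.
\end{proof}

Finally, we show that the projection filter retains enough information for optimal control. Consider \eqref{eq:lab} with $h_t=(0,u_t,\omega)$ and decision times $t_*=s_0<\dots<s_{R-1}\le T$. The control vanishes before $t_*$. At time $s_i$ it takes an $\mathscr F_{s_i}$-measurable value $u_i$ in a finite set, and keeps it until the next decision. The cost is
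\[
\mathcal J=\E\sum_{i=0}^{R-1}\Tr\big(K_i(u_i)\,\varrho_{s_i}\big),
\]
where the $K_i(u)$ are Hermitian matrices of norm at most one. The infidelity with respect to any pure target state is an example.

\begin{corollary}\label{cor:opt}
Under \textbf{A2} or \textbf{A2}$'$, there are functions $\pi_i$ such that the cost of the feedback $u_i=\pi_i(U_{s_i}\sigma_{s_i}U_{s_i}^\dagger)$ exceeds the infimum of $\mathcal J$ over all controls of the above form by at most $3R(R+1)\delta$. Thus $O(\eta^{-1}\log^2(NTR/\epsilon))$ variables suffice to come within $\epsilon\in(0,1)$ of the optimal cost.
\end{corollary}

\begin{proof}
Let $\Phi_i^u$ be the solution map on $[s_i,s_{i+1}]$ of the Zakai form of \eqref{eq:lab} with constant control $u$. On positive matrices define
\[
v_i(\varrho,u)=\Tr(K_i(u)\varrho)+\E'v_{i+1}(\Phi_i^u\varrho),\qquad v_i(\varrho)=\min_uv_i(\varrho,u),
\]
the second term being absent for $i=R-1$. These functions are homogeneous of degree one. For Hermitian $X$, splitting into positive and negative parts gives $\E'\|\Phi_i^uX\|_1\le\|X\|_1$. By induction, $v_i(\cdot,u)$ is $(R-i)$-Lipschitz in trace norm. For every control, telescoping gives
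\[
\mathcal J=\E\,v_0(\varrho_{s_0})+\sum_i\E\big(v_i(\varrho_{s_i},u_i)-v_i(\varrho_{s_i})\big).
\]
The first term does not depend on the control, and the others are nonnegative. Let $\pi_i(\varrho)$ be the smallest minimizer of $v_i(\varrho,\cdot)$. The resulting feedback is defined recursively in $i$ and satisfies \textbf{A1}. By Theorem~\ref{thm:error}, the $i$-th term of the sum is at most $2(R-i)\,\E\|\rho_{s_i}-\sigma_{s_i}\|_1\le6(R-i)\delta$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For a continuously measured angular momentum with a linear Hamiltonian and no other decoherence, we have shown that the conditional state is confined, after at most one unit of time, to a moving subspace whose dimension is logarithmic in $N$, $T$ and $1/\delta$. This gives a projection filter of polylogarithmic dimension whose error is controlled under every feedback.

Some limitations remain. The constants produced by the proof are large, and the scheme has not been tested numerically. The offline tabulation has polynomial size, and the functions $\pi_i$ of Corollary~\ref{cor:opt} may be expensive to compute. Proposition~\ref{prop:lower} concerns subspaces, and does not exclude smaller nonlinear families. For an unknown initial state, we compare the projection filter with the full estimate and not with the true conditional state. A rate of filter stability uniform in the feedback would be the natural way to close this gap and to remove the dependence on $T$. Representations of compact groups of higher rank are another direction for further work.

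\appendix
\section{Quadratic weights on the sphere}\label{app:geo}
Here we prove Lemma~\ref{lem:geo}. Part (i) is a form of the S-lemma \cite{polik}, and part (iv) is a commutator estimate in the style of Nelson \cite{nelson}. Part (v) is a uniform eigenvalue count of the kind discussed in \cite{fefferman}. We obtain it from commutators of small rank, an idea related to the Berger--Shaw inequality \cite{bergershaw}.

\subsection*{Proof of (i)}
Let $x_0$ minimize $q$ on $\Sp$. For a suitable Lagrange multiplier $\lambda$, the polynomial $q-\lambda(|x|^2-r^2)$ has a critical point at $x_0$. Hence $q(x)=q(x_0)+(x-x_0)^TB(x-x_0)$ on $\Sp$, with $B$ symmetric. Every direction not tangent to $\Sp$ at $x_0$ is parallel to a chord $x-x_0$, so $B\ge0$. If $q\ge0$, it follows that $q$ is a sum of squares of affine functions on $\Sp$. Since $\Op(f^2)=\Op(f)^2$ for affine $f$, we get $\Op(q)\ge0$.

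\subsection*{A normal form}
We identify affine functions and polynomials of degree at most two in $x$ with linear and quadratic forms in $(r,x)\in\mathbb R^4$. The quadratic forms vanishing on $\Sp$ are the multiples of the Lorentz form $|x|^2-r^2$. By the previous argument, applied to $a-\epsilon(r^2+|x|^2)$ with $\epsilon>0$ small, the weight $a$ is represented by a positive definite form. We diagonalize this form and the Lorentz form simultaneously. This gives coordinates $(t',\xi')$, obtained from $(r,x)$ by a Lorentz transformation, with $t'=|\xi'|>0$ on $\Sp$. In these coordinates $r=\gamma(t'+v\cdot\xi')$, where $|v|<1$ and $\gamma=(1-|v|^2)^{-1/2}$.

Put $(t,\xi)=(\gamma/r)(t',\xi')$, so that $t+v\cdot\xi=1$. The map $y=\xi/t$ sends $\Sp$ bijectively onto the unit sphere. Eliminating $t^2=|\xi|^2$ from the diagonal form, we have on $\Sp$
\[
a=t^2w(y),\qquad w(y)=d_1y_1^2+d_2y_2^2+d_3y_3^2,\qquad t=\frac1{1+v\cdot y}\ge\frac12,
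\]
where we order the coordinates so that $0<d_1\le d_2\le d_3$. At one of the points $y=(\pm1,0,0)$ we have $t\le1$. Thus $d_1/4\le\min a\le d_1$, and $1/2\le d_1\le36$.

The metric induced on $\Sp$ by the Lorentz form is $|dx|^2=t'^2|dy|^2$. Writing $d\Omega$ for the area element of the unit sphere, we obtain
\begin{equation}\label{eq:measure}
d\mu=\frac{\nu\sqrt{d_2d_3}}{2\pi}\,t^2\,d\Omega(y),\qquad\text{where}\quad\nu:=\frac r{\gamma^2\sqrt{d_2d_3}} .
\end{equation}

\subsection*{Proof of (ii)}
The formula for the volume of an ellipsoid gives $\int w^{-3/2}d\Omega=4\pi/\sqrt{d_1d_2d_3}$. Since $t^{-2}\le4$ and $w\ge d_1\ge1/2$, equation \eqref{eq:measure} yields $\Ar(a)\le16\nu$.

Write $q=t^2P(y)$, with $P$ of degree at most two. Then $|q|_a=\max|P|/w$ and
\[
\int q^2a^{-3}d\mu=\frac{\nu\sqrt{d_2d_3}}{2\pi}\int P^2w^{-3}\,d\Omega .
\]
Let $z=(\sqrt{d_2}\,y_2,\sqrt{d_3}\,y_3)$. Eliminating $y_1^2$, we can write $P=P_0(z)+y_1P_1(z)$, with $P_0,P_1$ of degrees at most two and one. Let $S$ be the largest modulus of their coefficients. As $1+|z|^2\le3w$, we have $|q|_a\le CS$.

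Over the disc $|z|\le1/2$ the unit sphere has two sheets. On them $y_1^2\ge1/2$, $w\le37$ and $d\Omega\ge dz/\sqrt{d_2d_3}$. The sum of the values of $P^2$ on the two sheets is $2P_0^2+2y_1^2P_1^2$. By equivalence of norms on polynomials of degree at most two,
\[
\int q^2a^{-3}d\mu\ge c\,\nu S^2\ge c\,\nu\,|q|_a^2 .
\]
This proves (ii). Taking $q=1$ and using $a^{-3}\le2a^{-2}$, we also get
\begin{equation}\label{eq:nu}
c\,\nu\le\Ar(a)\le16\,\nu .
\end{equation}

\subsection*{Proof of (iii)}
Consider the basis of affine functions $b_0=\sqrt{d_1}\,t$ and $b_i=\sqrt{d_i}\,\xi_i$, $i=1,2,3$. Let $b$ be the corresponding column vector, let $e\in\mathbb R^4$ be such that $e\cdot b=1$, and let $\Sigma=\operatorname{diag}(-1,1,d_1/d_2,d_1/d_3)$. On $\Sp$,
\begin{equation}\label{eq:b}
a=b_1^2+b_2^2+b_3^2,\qquad\tfrac13\le b_0\le\sqrt a,\qquad b^T\Sigma b=0 .
\end{equation}
For affine $f$ and $g$, the bracket $\{f,g\}$ is the determinant of the four covectors $(1,0,0,0)$, $f$, $g$ and $(-r,x)$. In the coordinates $b$, the first is $re$ and the last is $(r/\gamma)^2d_1^{-1}\Sigma b$. The change of coordinates has determinant $\pm(\gamma/r)^4d_1\sqrt{d_2d_3}$. Hence, with a fixed sign,
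\begin{equation}\label{eq:bracket}
\{\varphi\cdot b,\chi\cdot b\}=\pm\,\nu^{-1}\det(e,\varphi,\chi,\Sigma b)\qquad(\varphi,\chi\in\mathbb R^4).
\end{equation}

We claim that every $q\in\mathcal Q$ can be written as
\begin{equation}\label{eq:rep}
q=b^TBb,\qquad B=B^T,\qquad\|B\|\le|q|_a .
\end{equation}
Indeed, by the proof of (i), $|q|_a\,a\pm q=b^TB_\pm b$ with $B_\pm\ge0$. Then
\[
B_++B_-=2|q|_a\operatorname{diag}(0,1,1,1)+\lambda\Sigma
\]
for some $\lambda$. Nonnegativity of the first two diagonal entries gives $-2|q|_a\le\lambda\le0$. Thus $\|B_++B_-\|\le2|q|_a$, and $B=(B_+-B_-)/2$ satisfies \eqref{eq:rep}.

Now let $f=\varphi\cdot b\ne0$. As $f=(e\cdot b)(\varphi\cdot b)$, equation \eqref{eq:rep} gives
\[
\tfrac12(e\varphi^T+\varphi e^T)=B+\lambda\Sigma,\qquad\|B\|\le|f|_a,
\]
for some $\lambda$. The left-hand side has norm at least $|e||\varphi|/2$, so $|e||\varphi|/2\le\|B\|+|\lambda|$. For unit vectors $\chi,\chi'$, let $\Delta=|\det(e,\varphi,\chi,\Sigma\chi')|$. Hadamard's inequality gives $\Delta\le|e||\varphi|$. Since $(B+\lambda\Sigma)\chi'$ lies in the span of $e$ and $\varphi$, it also gives $|\lambda|\Delta\le|e||\varphi|\,\|B\|$. Combining the three inequalities, $\Delta\le4\|B\|\le4|f|_a$.

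By \eqref{eq:bracket}, we therefore have $\{f,b\}=Gb$ for a matrix with $\|G\|\le4|f|_a/\nu$. For $q$ as in \eqref{eq:rep}, $\{f,q\}=2b^TBGb$, and $|b|^2\le2a$. Together with \eqref{eq:nu}, this proves the first inequality. The map $\{f,\cdot\}$ generates rotations about $\nabla f$, so $G$ has the eigenvalues $\pm i|\nabla f|$. Hence $\|G\|\ge|\nabla f|$, which proves the second.

\subsection*{Proof of (iv)}
Write $\hat b_j=\Op(b_j)$, and for $s\in\frac12\mathbb Z$ set $m_s=\max_{0\le j\le3}\|A^s\hat b_jA^{-s-1/2}\|$. Taking adjoints gives $m_s=m_{-s-1/2}$. By \eqref{eq:b} and (i), $\hat b_j^2\le A$, so $m_0=m_{-1/2}\le1$. By \eqref{eq:rep},
\begin{equation}\label{eq:ms}
\|A^s\Op(q)A^{-s-1}\|\le16\,|q|_a\,m_sm_{s+1/2}.
\end{equation}
On the other hand,
\[
A^{s+1}\hat b_jA^{-s-3/2}=A^s\hat b_jA^{-s-1/2}+\big(A^s[A,\hat b_j]A^{-s-1}\big)A^{-1/2}.
\]
Since $|b_j|_a\le\sqrt2$, equations \eqref{eq:comm} and \eqref{eq:ms} and part (iii) give
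\[
m_{s+1}\le m_s+C\,m_sm_{s+1/2}/\Ar(a).
\]
If $\Ar(a)\ge Cp$ with $C$ large enough, induction shows that $m_s\le2$ for $|s|\le p+1$. Then \eqref{eq:ms} proves (iv).

\subsection*{Proof of (v)}
Fix $j,l\in\{1,2,3\}$, and put $X=\hat b_j-iI$ and $Z=\hat b_l-iI$. Let $P_\lambda$ be the spectral projection of $\hat b_l$ on $(-\infty,\lambda]$. Up to a factor and an additive constant, $\hat b_l$ is a component of $\JJ$, and $\hat b_j$ is tridiagonal in the ordered eigenbasis of this component. Thus $[X,P_\lambda]$ has rank at most two. So does $[X^{-1},P_\lambda]=-X^{-1}[X,P_\lambda]X^{-1}$, whose norm is at most $\|X^{-1}\|\le1$. As $Z^{-1}=\int_{\mathbb R}(\lambda-i)^{-2}P_\lambda\,d\lambda$, it follows that
\[
\|[X^{-1},Z^{-1}]\|_1\le2\pi .
\]
Now $[\hat b_j,\hat b_l]=ZX\,[X^{-1},Z^{-1}]\,XZ$. The bounds on $m_s$ give $\|XZA^{-1}\|\le C$ and $\|A^{-1}ZX\|\le C$. Hence
\begin{equation}\label{eq:trace}
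\|A^{-1}[\hat b_j,\hat b_l]A^{-1}\|_1\le C .
\end{equation}

For $n=1,2,3$, let $g_n=e_0(\Sigma b)_n-e_n(\Sigma b)_0$. By \eqref{eq:bracket}, $g_n=\pm\nu\{b_j,b_l\}$, where $j$ and $l$ are the two other indices. So \eqref{eq:trace} gives $\|A^{-1}\Op(g_n)A^{-1}\|_1\le C\nu$. Moreover, on $\Sp$,
\[
\sum_{n=1}^3b_ng_n=e_0\,b^T\Sigma b-(e\cdot b)(\Sigma b)_0=b_0\ge\tfrac13 .
\]
Using (i), we conclude that
\[
\tfrac13\Tr(A^{-3})\le\sum_{n=1}^3\operatorname{Re}\Tr\big(\hat b_n\Op(g_n)A^{-3}\big)
\le\sum_{n=1}^3\|A^{-2}\hat b_nA\|\,\|A^{-1}\Op(g_n)A^{-1}\|_1\le C\nu .
\]
By \eqref{eq:nu}, this proves (v).\qed

\section{Two martingale inequalities}\label{app:stoch}
We use the maximal inequality $\PP(\sup_tS_t\ge\lambda)\le\E(S_0)/\lambda$ for nonnegative right-continuous supermartingales \cite[Chapter II]{revuzyor} in two forms.

Let $V\ge0$ be a supermartingale between grid times, and suppose that it increases by at most a constant $v$ at each of $t_1,\dots,t_M$. Adding $v$ times the number of remaining grid times produces a supermartingale. Hence
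\begin{equation}\label{eq:maxineq}
\PP\Big(\sup_{t\le T}V_t\ge\lambda\Big)\le\frac{\E V_0+Mv}\lambda .
\end{equation}
If $X$ is a continuous local martingale with $X_0=0$, the supermartingale $\exp(pX-p^2\langle X\rangle/2)$ gives
\begin{equation}\label{eq:expineq}
\PP\Big(X_t\ge1+\tfrac p2\langle X\rangle_t\ \text{ for some }t\Big)\le e^{-p}.
\end{equation}

\end{document}
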